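# Global $\mathcal K$-Exponential and Input-to-State Stabilization of Underactuated Surface Vessels in Polar Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pettersen and Krstić (2026) park a vessel without sway actuation by time-invariant feedback in polar coordinates. They need a constant, negative sway damping coefficient, and in Cartesian variables their closed loop is convergent but not Lyapunov stable. We take polar coordinates in the plane of a surge error and a steering error, and control the area swept in that plane. For a known model with unconstrained inputs, this gives a static time-invariant feedback with a strict Lyapunov function. It makes the desired pose globally $\mathcal K$-exponentially stable in Cartesian variables at any prescribed rate, and input-to-state stable with respect to surge, sway and yaw disturbances. The sway damping may have either sign and may depend on the surge and sway speeds with polynomial growth. The sway acceleration per unit yaw rate must be a nonconstant affine function of the surge speed. Solutions, of Carathéodory type, exist from every state. The feedback is locally Lipschitz outside a submanifold of codimension two, which undisturbed solutions never enter from outside. For hulls with the usual signs and smooth, symmetric damping, a slower tuning makes the undisturbed final approach nonoscillatory from every state off that submanifold.

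## 1 Introduction

**Problem.** A vessel driven by a surge force and a yaw moment is to be brought to rest at a given position and heading. Brockett's (1983) condition rules out continuous time-invariant feedback.

For diagonal inertia and damping, Mazenc et al. (2002) obtained global uniform asymptotic stability by periodic feedback. Dong and Guo (2005) obtained exponential convergence at an assignable rate by time-varying feedback, and Ma (2009) obtained global $\mathcal K$-exponential stability by switching. Ma (2011) allowed nondiagonal matrices and proved global uniform asymptotic stability under time-varying feedback. His actuators exert no sway force, and his sway equation contains no product of the surge and sway speeds. For an underwater vehicle with disturbances, Aguiar et al. (2007) obtained input-to-state practical stability by switching.

The closest work is Pettersen and Krstić (2026), cited below as [PK]. They find a point that moves as a unicycle and steer it with the polar laws of Todorovski et al. (2025). Their main results, Theorems 1 and 3, give a $\mathcal{KL}$ estimate in the polar variables of that point, outside a set of codimension two. They record four limitations.

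1. The sway damping is a negative constant. This excludes the surge–sway product created by a general inertia matrix (their Remark 9).
2. The Cartesian estimate does not vanish with the initial error, so it does not give Lyapunov stability (their Remark 3).
3. Two closed-loop eigenvalues are fixed by the hull (their Remark 5).
4. A weak constant wind leaves a large heading error, so input-to-state stability (ISS) fails (their Section 7).

This paper removes all four with one time-invariant polar feedback.

**Contributions.**

- We give an exact reduction of the vessel to a nonholonomic integrator with drift. It needs no zero-sideslip point and applies to every hull in the general model of [PK] with $m_{23}^2\neq m_{11}m_{33}$.
- Under Assumption 1 below, we prove global $\mathcal K$-exponential stability at any rate, together with ISS, in the Cartesian state (Theorems 1 and 2). We know of no earlier result that gives both, even for diagonal hulls. The exponent $1/2$ in the estimate cannot be improved by any controller (Proposition 2).
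- For hulls with the signs assumed in [PK] and smooth, symmetric damping, now with the surge–sway product allowed, we give a slower tuning. Under it, undisturbed solutions that start off the singular set converge along a ray (Theorem 3).

Unlike [PK], we do not prescribe the direction of arrival. At high gains the motion may oscillate.

**Nomenclature.**

| Symbol | Meaning |
|---|---|
| $p=(x,y)$, $\theta\in\mathbb R$ | Position and heading errors in the frame of the desired pose |
| $u,v,r$ | Surge speed, sway speed, yaw rate |
| $q=(x,y,\theta,u,v)$, $\chi=(q,r)$ | Five-state and six-state vectors |
| $R(\theta)$, $J=R(\pi/2)$ | Planar rotations |
| $s$; $\rho,\phi$; $\zeta$ | Steered plane vector; its polar coordinates; area coordinate |
| $C$ | Positive constants independent of state, time and disturbance |

## 2 Model

With the body frame at the pivot point, the vessel obeys

$$\dot p=P:=R(\theta)(u,v)^\top,\qquad \dot\theta=r,\tag{1a}$$

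$$\dot v=X(u)r+Y(u,v)v+d_v,\qquad X(u)=X_0+X_1u,\tag{1b}$$

$$\dot u=f_u(u,v,r)+\tau_u+d_u,\qquad \dot r=f_r(u,v,r)+\tau_r+d_r.\tag{1c}$$

The disturbance $d=(d_u,d_v,d_r)$ is measurable, bounded and unknown to the controller. The *six-state model* is (1), with inputs $(\tau_u,\tau_r)$. The *four-state model* is (1a), (1b), with inputs $(u,r)$ and $d=d_v$.

**Assumption 1.** $X_1\ne0$. The functions $f_u,f_r,Y$ are locally Lipschitz, and $f_u(0)=f_r(0)=0$. With $Y_0=Y(0,0)$, there is an integer $m\ge0$ such that

$$|Y(u,v)-Y_0|\le C(|u|+|v|)(1+|u|+|v|)^m.\tag{2}$$

**Remark 1 (Hulls covered).** The general model of [PK, Appendix B] has $Y=Y_0+Y_1u$ and

$$X_1=\frac{m_{23}^2-m_{11}m_{33}}{\Delta},\qquad Y_1=\frac{(m_{22}-m_{11})m_{23}}{\Delta},$$

where $m_{ij}$ are the inertia coefficients and $\Delta=m_{22}m_{33}-m_{23}^2$. The theorems of [PK] require $X_1<0$, $Y_0<0$ and $Y_1=0$. Assumption 1 requires only $X_1\neq0$, and holds with $m=0$. It also admits quadratic drag $|v|v$, and it admits $Y_0\ge0$.

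*Stabilization problem.* Given $\lambda>0$, find a time-invariant feedback under which

$$|\chi(t)|\le\sigma(|\chi(0)|)\,e^{-\lambda t}+\sigma(\|d\|_\infty),\qquad \sigma(a)=C\,(a^{1/2}+a^{4m+9}),\tag{3}$$

for all $t\ge 0$. For the four-state model, $q(0)$ replaces $\chi(0)$. Estimate (3) is an ISS estimate. For $d=0$ it is global $\mathcal K$-exponential stability in the sense of Sørdalen and Egeland (1995).

## 3 Area coordinate and polar variables

Choose $\mu_1,\mu_2>0$ and $c\in\mathbb R$ according to one of two cases:

- **(A)** $cX_0=\mu_2+Y_0$. Put $S=|p|^4$.
- **(B)** $X_0=c=0$. Put $S=x^4+y^2$.

For every hull and every $\mu_1,\mu_2$, at least one case is available. Let

$$\mu=\tfrac12\min\{\mu_1,\mu_2\},\qquad \bar\vartheta=\frac{\mu}{\max\{\mu_1,\mu_2\}},\qquad \vartheta(y)=-\bar\vartheta\tanh\frac{cy}{\bar\vartheta},\tag{4}$$

and define

$$\begin{aligned}\xi_1&=u+\mu_1x, & \xi_2&=\theta-\vartheta(y),\\ \eta&=\frac{v+\mu_2y-X(-\mu_1x)\,\xi_2}{X_1}, & \varsigma&=r-\vartheta'(y)P_2.\end{aligned}\tag{5}$$

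The map $q\mapsto(p,\xi,\eta)$ is a diffeomorphism of $\mathbb R^5$. We measure sizes by

$$\ell=|\xi|+|\eta|^{1/2},\qquad n=S^{1/4},\qquad \Gamma=1+|q|.$$

**Proposition 1 (The vessel as a nonholonomic integrator with drift).** *Under Assumption 1, along (1a), (1b),*

$$\dot\xi_2=\varsigma,\qquad \dot\eta=\xi_1\varsigma+D(q)+d_v/X_1,\tag{6}$$

$$X_1D=Yv+\bigl(\mu_2+X(u)\vartheta'(y)\bigr)P_2+\mu_1X_1\xi_2P_1.\tag{7}$$

*With constants that depend only on the hull and on $\mu_1,\mu_2,c$,*

$$|q|\le C\bigl(\ell+n+(\ell+n)^2\bigr),\qquad \ell+n\le C\bigl(|q|^{1/2}+|q|\bigr),\tag{8}$$

$$\dot S\le-3\mu S+C\Gamma^4\ell^4,\tag{9}$$

$$|D|\le\Lambda\,(\ell+n)^2,\qquad \Lambda=C\Gamma^{m+2}.\tag{10}$$

The proof is in Appendix A. By (9), the position decays once $\xi$ and $\eta$ are small. By (10), the drift $D$ has the same order as the term $\xi_1\varsigma$ that is available to overcome it.

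For $s\in\mathbb R^2$ and $\zeta\in\mathbb R$, write

$$s=\rho\hat s,\qquad \hat s=(\cos\phi,\sin\phi),\qquad h=(\rho^4+\zeta^2)^{1/4},\qquad b=\rho/h\in[0,1].\tag{11}$$

The steering law and its Lyapunov function are

$$w=h(1-2b^3)\,\hat s-\frac{4\zeta}{h^2}\,Js,\qquad U=2h-\rho,\tag{12}$$

with $w=0$ at $h=0$. In the closed loop, $\zeta$ changes at the rate $Js\cdot\dot s=\rho^2\dot\phi$, twice the rate at which $s$ sweeps area, plus perturbations. The second term of $w$ rotates $s$ so as to reduce $|\zeta|$. The first term lengthens $s$ when it is too short to sweep the required area, and shortens it otherwise.

**Lemma 1 (Steering law).** *For $h>0$ one has $h\le U\le2h$, $|U_\rho|\le1$, $|U_\zeta|\le1/h$, and*

$$U_\rho\,\hat s\cdot w+U_\zeta\,Js\cdot w\le-h,\tag{13}$$

$$|w|\le3h,\qquad |w+s|\le4|\zeta|/h\le4h,\qquad \hat s\cdot w\ge-\rho.\tag{14}$$

*Proof.* We have $U_\rho=2b^3-1$, $U_\zeta=\zeta/h^3$, $\zeta^2=h^4(1-b^4)$ and $Js\cdot w=-4b^2\zeta$. The left side of (13) is therefore

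$$-h\bigl[(1-2b^3)^2+4b^2(1-b^4)\bigr]=-h\bigl[1+4b^2(1-b)\bigr].$$

Next, $|w|^2/h^2=(1-2b^3)^2+16b^2(1-b^4)\le9$. The radial component of $w+s$ is $h(1+b-2b^3)$, and $0\le1+b-2b^3\le2(1-b^4)$. This gives the last bound in (14), and also

$$|w+s|^2\le h^2(1-b^4)\bigl[4(1-b^4)+16b^2\bigr]\le16h^2(1-b^4).\qquad\square$$

The function $U^4$ is $C^1$ in $(\rho,\zeta)$, with zero gradient at $h=0$. The estimates of its derivative below therefore hold at $h=0$ as well.

With $\chi$ standing for the closed-loop state, both closed loops will have the form

$$\dot\chi=F(t,\chi)+K(\chi)\,G(\chi)\,w,\qquad \frac{\partial s}{\partial\chi}G=I.\tag{15}$$

Here $s,\zeta,G$ and $K>0$ are smooth functions of $\chi$. The function $F$ is measurable in $t$, and is bounded and Lipschitz in $\chi$ on bounded sets. The angle $\phi$ is undefined on the *singular set* $\Sigma=\{s=0\}$.

**Definition 1 (Solution).** A solution is a locally absolutely continuous function $\chi$ that satisfies (15) almost everywhere, for some measurable unit vector $\hat s(t)$ with $s=\rho\hat s$.

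**Lemma 2 (Existence and the singular set).** *A local solution exists from every state, and along every solution $\dot\rho=\hat s\cdot\dot s$ almost everywhere. If $\dot s=Kw$, then:*

1. *a solution that starts off $\Sigma$ stays off $\Sigma$ and is unique;*
2. *a solution that starts on $\Sigma$ with $\zeta\ne0$ leaves $\Sigma$ at once;*
3. *the solutions are exactly the Carathéodory solutions of the single-valued feedback obtained by setting $\phi=0$ on $\Sigma$.*

The proof is in Appendix B.

## 4 Roadmap of results

All three theorems use the law (12), multiplied by a state-dependent gain with parameters $k_1,k_2$.

| Result | Model and feedback | Conditions beyond Assumption 1 | Conclusion |
|---|---|---|---|
| Thm. 1 | Four-state, dynamic of order one | Large $k_1,k_2$ | (3) for any $\lambda$ |
| Thm. 2 | Six-state, static | Large $k_1,k_2$ | (3) for any $\lambda$ |
| Thm. 3 | Six-state, static | $X_1<0$, $Y_0<0$, $Y=Y_0+Y_1u+O(u^2+v^2)$, hull-limited $k_1$, large $k_2$ | (3) for $\lambda=k_1/64$; convergence along a ray off $\Sigma$ if $d=0$ |

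## 5 Dynamic feedback for the four-state model

**Theorem 1 (Four-state problem solved at any rate).** *Let Assumption 1 hold, let $\lambda>0$ and $\mu_1,\mu_2\ge8\lambda$, and choose $c$ by (A) or (B). There is $k^*$ such that the following holds for all $k_1,k_2\ge k^*$. Put $s=\xi$, $\zeta=2\eta-\xi_1\xi_2$ and $K=k_1+k_2|q|^{2m+4}$, and apply the feedback*

$$\dot u=Kw_1-\mu_1P_1,\qquad r=Kw_2+\vartheta'(y)P_2.\tag{16}$$

*The function $V=U^4+S$ is positive definite and radially unbounded in $q$. For some $\epsilon>0$, almost everywhere along solutions,*

$$\dot V\le-4\lambda V\quad\text{whenever}\quad |d|\le\epsilon\min\{V^{1/4},V^{1/2}\}.\tag{17}$$

*A solution exists from every initial state, and every maximal solution is defined on $[0,\infty)$ and satisfies (3).*

*Proof.* For later use we keep a weight $\delta\in(0,1]$ and write

$$H=U^4,\qquad V=H+\delta S,\qquad N=H^{1/4},\qquad W=V^{1/4}.$$

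The theorem is the case $\delta=1$.

*Closed loop.* By (6) and (16),

$$\dot s=Kw,\qquad \dot\zeta=Js\cdot\dot s+2D+2d_v/X_1.$$

Take $d=0$ first. Lemma 1 gives $\dot H\le4U^3(-Kh+2|D|/h)$, and hence

$$\dot H\le-\tfrac14KH+16U^2|D|.\tag{18}$$

*Drift and position.* We have $U\le N$ and $\ell\le3N$. By (10) and Young's inequality,

$$16U^2|D|\le32\Lambda N^2(9N^2+n^2)\le288\Lambda H+\frac{256\Lambda^2}{\mu\delta}H+\mu\delta S.$$

Adding $\delta$ times (9) gives

$$16U^2|D|+\delta\dot S\le C_0\Bigl(\delta\Gamma^4+\Lambda+\frac{\Lambda^2}{\delta}\Bigr)H-2\mu\delta S,\tag{19}$$

where $C_0$ does not depend on $k_1,k_2,\delta$ or $\Lambda$. Suppose that

$$k_1+k_2|q|^{2m+4}\ge8C_0\Bigl(\delta\Gamma^4+\Lambda+\frac{\Lambda^2}{\delta}\Bigr)\quad\text{for all }q.\tag{20}$$

Then (18) and (19) yield

$$\dot V\le-\tfrac18KH-2\mu\delta S.\tag{21}$$

If $k_1\ge64\lambda$ and $\mu\ge4\lambda$, half of the right side of (21) is at most $-4\lambda V$. For $\delta=1$, the right side of (20) is at most $C(1+|q|^{2m+4})$, so (20) holds for all $k_1,k_2\ge k^*$. We take $k^*\ge64\lambda$.

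*Disturbance.* It adds at most $16U^2|d_v/X_1|\le CV^{1/2}|d|$ to $\dot V$. For small $\epsilon$, the other half of (21) absorbs this term, which proves (17).

*Estimate.* By (17) and comparison,

$$W(t)\le\max\bigl\{W(0)e^{-\lambda t},\ (\|d\|_\infty/\epsilon)^{1/2},\ \|d\|_\infty/\epsilon\bigr\}.\tag{22}$$

The quantity $W$ is bounded above and below by positive multiples of $\ell+n$. So (8) gives $W\le C(|q|^{1/2}+|q|)$ and $|q|\le C(W+W^2)$. Also $|r|\le3Kh+|c||q|\le C(W+W^{4m+9})$. With (22), these bounds give (3). They also keep the state bounded, so the local solutions of Lemma 2 extend to $[0,\infty)$. $\square$

## 6 Static feedback for the six-state model

Now $r$ is a state. Backstepping would require differentiating $w$, which is discontinuous on $\Sigma$. We instead put the yaw rate into $s$ and correct $\zeta$ accordingly. With $L=70$, let

$$\begin{aligned}K&=k_1(1+\varsigma^2)^{1/4}+k_2|q|^{2m+4}, & z&=\frac1L\Bigl(\xi_2+\frac{\varsigma}{K}\Bigr),\\ s&=(\xi_1,\ \xi_2+z), & \zeta&=2\eta-s_1s_2+2s_1z.\end{aligned}\tag{23}$$

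Since $0\le\varsigma\,\partial K/\partial\varsigma\le K/2$, we have $\partial s_2/\partial r\ge1/(2LK)>0$. For fixed $q$, the ratio $\varsigma/K$ takes all real values. Hence $\chi\mapsto(p,s,\zeta,z)$ is a diffeomorphism of $\mathbb R^6$ that fixes the origin, and $\Sigma$ is a submanifold of codimension two.

**Theorem 2 (Six-state problem solved at any rate by static feedback).** *Let Assumption 1 hold, let $\lambda>0$ and $\mu_1,\mu_2\ge8\lambda$, and choose $c$ by (A) or (B). There is $k^*$ such that the following holds for all $k_1,k_2\ge k^*$. With (12) and (23), apply to (1) the feedback*

$$\tau_u=Kw_1-\mu_1P_1-f_u,\qquad \tau_r=\Bigl(\frac{\partial s_2}{\partial r}\Bigr)^{-1}\Bigl(Kw_2-\frac{\partial s_2}{\partial q}Q\Bigr)-f_r,\tag{24}$$

*where $Q=(P_1,\,P_2,\,r,\,Kw_1-\mu_1P_1,\,X(u)r+Yv)^\top$. Then:*

1. *The function $V=U^4+(6z)^4+S$ is positive definite and radially unbounded in $\chi$, and satisfies (17) for some $\epsilon>0$.*
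2. *A solution exists from every $\chi(0)\in\mathbb R^6$, and every maximal solution is defined on $[0,\infty)$ and satisfies (3).*
3. *Off $\Sigma$ the feedback is locally Lipschitz, and it is smooth there if $f_u,f_r,Y$ are smooth.*
4. *If $d=0$, conclusions 1–3 of Lemma 2 hold, and $(\tau_u,\tau_r)=O(e^{-\lambda t})$ along every solution.*

*Proof.* Put $\bar z=6|z|$ and $H=U^4+\bar z^4$, and define $V=H+\delta S$, $N$ and $W$ as before.

*Closed loop.* The vector $Q$ is the value of $\dot q$ for $d=0$. Thus (24) gives

$$\dot s=Kw+g,\qquad g=\frac{\partial s}{\partial(u,v,r)}\,d,$$

and the closed loop has the form (15). By (23), $\varsigma=K\bigl((L+1)z-s_2\bigr)$. By (6), $\varsigma=\dot s_2-\dot z$. Therefore

$$\begin{aligned}\dot z&=-(L+1)Kz+K(w_2+s_2)+g_2,\\ \dot\zeta&=Js\cdot\dot s+2z\dot s_1+2D+2d_v/X_1.\end{aligned}\tag{25}$$

No derivative of $K$ appears here, except inside $g$.

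*Undisturbed motion.* For $d=0$, Lemma 1 and (25) give

$$\begin{aligned}\tfrac14\dot H&\le U^3\Bigl(-Kh+6K|z|+\frac{2|D|}{h}\Bigr)+6\bar z^3\bigl(4Kh-71K|z|\bigr)\\ &\le K\Bigl(-\tfrac12U^4+U^3\bar z+24U\bar z^3-71\bar z^4\Bigr)+4U^2|D|.\end{aligned}$$

The arithmetic–geometric mean inequality gives

$$U^3\bar z\le\tfrac3{16}U^4+16\bar z^4,\qquad 24U\bar z^3\le\tfrac14U^4+54\bar z^4.$$

So (18) holds. From (23), $|\xi|\le h+|z|\le2N$ and $|\eta|\le\frac12(\frac32h^2+2h|z|)\le N^2$. Thus $\ell\le3N$, and (19) holds with the same $C_0$. Since $K\ge k_1+k_2|q|^{2m+4}$, condition (20) again implies (21). We use the $k^*$ of Theorem 1. From here on, constants may depend on $k_1,k_2,\delta$.

*Size of $V$.* The quantity $W$ is bounded above and below by positive multiples of $\ell+n+|z|$. Since $|z|\le C|\chi|$, (8) gives

$$W\le C(|\chi|^{1/2}+|\chi|),\qquad |q|\le C(W+W^2).\tag{26}$$

Since $|\varsigma|\le K^2/k_1^2$, we also have $|z|\le C(|q|+K)$, and therefore

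$$W\le CK.\tag{27}$$

Moreover,

$$|\varsigma|=K|Lz-\xi_2|\le CKN\le CW\bigl(1+|\varsigma|^{1/2}+|q|^{2m+4}\bigr).$$

Young's inequality and (26) now give

$$|\chi|\le C(W+W^{4m+9}).\tag{28}$$

*Disturbance.* The gradient of $\varsigma$ with respect to $(u,v,r)$ is bounded, and that of $K$ is at most $CK$. Together with $|\varsigma/K|\le CN$, this gives $|g|\le C(1+N)|d|$. Also $|H_\rho|+|H_z|\le CN^3$ and $|H_\zeta|\le CN^2$. By (25), the disturbance adds to $\dot V$ at most

$$CN^3|g|+CN^2|d|\le C(N^2+N^4)|d|.$$

When $|d|\le\epsilon\min\{W,W^2\}$, this is at most $C\epsilon(V+KH)$ by (27). For small $\epsilon$, half of (21) absorbs it, and (17) follows.

*Estimate and inputs.* Inequality (17) gives (22). With (26), (28) and Lemma 2, this proves claims 1 and 2. Claim 3 holds because $w$ is smooth where $\rho>0$. On each bounded set, (14), (24) and (28) give $|\tau_u|+|\tau_r|\le CW$. With (22) and Lemma 2, this proves claim 4. $\square$

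## 7 Final approach without oscillation

For suitable $\mu_1,\mu_2,c$, the leading part of the drift $D$ vanishes. The gain can then be small near the target.

**Theorem 3 (Convergence along a ray).** *Let Assumption 1 hold with $X_1<0$, $Y_0<0$ and $Y=Y_0+Y_1u+O(u^2+v^2)$ near the origin. Let $\mu_2$ be the unique positive root of*

$$(\mu_2+Y_0)(X_1\mu_2+Y_0)=X_0Y_1\mu_2,\tag{29}$$

*and let*

$$\mu_1=-\frac{Y_0^2}{X_1\mu_2},\qquad c=\frac{\mu_2Y_1}{X_1\mu_2+Y_0}.$$

*Fix $0<k_1<\min\{\mu_1,\mu_2\}$. For all sufficiently large $k_2$, the feedback (24) has properties 1–4 of Theorem 2 with $\lambda=k_1/64$, where $S=|p|^4$ is multiplied in $V$ by a constant $\delta>0$.*

*If moreover $d=0$ and $\chi(0)\notin\Sigma$, then $\int_0^\infty|\dot\phi|\,dt<\infty$, and there is $a_\infty\in\mathbb R^3\setminus\{0\}$ such that*

$$e^{k_1t}(x,y,\theta)\to a_\infty,\qquad e^{k_1t}(u,v,r)\to-k_1a_\infty.\tag{30}$$

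*In particular, $x^2+y^2+\theta^2$ is eventually strictly decreasing.*

For $Y_1=0$, the rates $\mu_1=Y_0/X_1$ and $\mu_2=-Y_0$ are the hull rates that limit the design of [PK].

*Proof.* *Cancellation.* The roots of (29) have the product $Y_0^2/X_1<0$, so exactly one is positive. Equation (29) also gives $cX_0=\mu_2+Y_0$, which is case (A). Expanding (7), with $\theta=\xi_2-cy+O(|y|^3)$,

$$X_1D=u\bigl[(Y_1-cX_1)v+cY_0y+(\mu_1X_1-Y_0)\xi_2\bigr]+O(|q|^3).$$

Put $\beta=Y_1-cX_1$. The parameter choice gives $cY_0=\beta\mu_2$ and $\mu_1X_1-Y_0=-\beta X_0$. The bracket is therefore

$$\beta(v+\mu_2y-X_0\xi_2)=\beta X_1(\eta-\mu_1x\xi_2).$$

Hence $D=\beta u\eta+O(|q|^3)$, and (10) holds with

$$\Lambda=C\min\{|q|,1\}\,\Gamma^{m+2}.\tag{31}$$

*Gains.* Choose $\delta\le\min\{1,k_1/(256C_0)\}$. By (31), condition (20) then holds in some ball $|q|\le q_0$, whatever $k_2$ is. Outside that ball it holds for large $k_2$. Also $\mu\ge4\lambda$. The proof of Theorem 2 now applies.

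*Normalized variables.* Let $d=0$ and $\chi(0)\notin\Sigma$. Then $\rho>0$ for all time, and $\chi\to0$ and $K\to k_1$ exponentially. Put $Z=\zeta/\rho^2$, $E=z/\rho$ and $\Pi=|p|/\rho$, so that $b=(1+Z^2)^{-1/4}$. From (12), (14) and (25), almost everywhere,

$$\frac{\dot\rho}{\rho}=K\Bigl(\frac1b-2b^2\Bigr),\qquad \dot\phi=-4Kb^2Z,\tag{32a}$$

$$\frac{d|Z|}{dt}\le\frac Kb\bigl(-2|Z|+6|E|\bigr)+\frac{2|D|}{\rho^2},\tag{32b}$$

$$\frac{d|E|}{dt}\le-K\Bigl(L+1+\frac1b-2b^2\Bigr)|E|+4Kb|Z|.\tag{32c}$$

*Boundedness of $E$ and $\Pi$.* Since $b^2|Z|\le1$, the right side of (32c) is at most $(K/b)(4-|E|)$. So $E$ is bounded, and $\ell\le Ch$.

With $M=\operatorname{diag}(\mu_1,\mu_2)$, equations (1a) and (5) give, near the origin,

$$\dot p=-Mp+(\xi_1,\ X_0\xi_2+X_1\eta)^\top+O(|q|^2),\qquad |q|\le C(\ell+|p|).\tag{33}$$

Fix $\mu'$ with $k_1<\mu'<\min\{\mu_1,\mu_2\}$. For large $t$, (33) gives $d|p|/dt\le-\mu'|p|+Ch$. Hence

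$$b\,\dot\Pi\le-\bigl[\mu'b+K(1-2b^3)\bigr]\Pi+C.$$

The bracket is concave in $b\in[0,1]$, so it is at least $\min\{K,\mu'-K\}$. This is bounded away from zero for large $t$. Thus $\Pi$ is bounded, and (10) and (31) give

$$|D|/\rho^2\le C|q|(1+|Z|).$$

*Decay of $Z$ and $E$.* Let $T=\max\{|Z|,6|E|\}$. Where $T=|Z|$, (32b) gives $\dot T\le-KT+C|q|(1+T)$. Where $T=6|E|$, (32c) gives $\dot T\le-(L-24)KT$. So almost everywhere

$$\dot T\le-k_1T+C|q|(1+T),$$

and $T\to0$ exponentially.

*Limit.* By (32a), both $\dot\phi$ and $\dot\rho/\rho+k_1$ are absolutely integrable. Hence $e^{k_1t}s$ has a nonzero limit, while $e^{k_1t}z\to0$ and $e^{k_1t}\zeta\to0$. Also $|q|=O(\rho)$ and $\eta=O(\rho^2)$. Since $k_1<\min\{\mu_1,\mu_2\}$, (33) shows that $e^{k_1t}p$ converges.

The coordinate change is a diffeomorphism that fixes the origin, so $e^{k_1t}\chi$ has a nonzero limit. Integrating $\frac{d}{dt}(x,y,\theta)=(u,v,r)+O(|\chi|^2)$ over $[t,\infty)$ gives (30). Finally, $e^{2k_1t}\frac{d}{dt}(x^2+y^2+\theta^2)\to-2k_1|a_\infty|^2<0$. $\square$

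## 8 Scope and prior results

**Proposition 2 (The square root is optimal).** *Under Assumption 1, no controller of any kind achieves (3) with a function $\sigma(a)=o(a^{1/2})$ as $a\to0$, in either of the two terms.*

*Proof.* Let $I=v-X_0\theta-Y_0y$. By (1),

$$\dot I=X_1ur+(Y-Y_0)v+Y_0(v-P_2)+d_v,$$

so $|\dot I-d_v|\le C|\chi|^2$ for $|\chi|\le1$, whatever the inputs are.

Let $d=0$, let $v(0)=a>0$, and let the other initial states be zero. If $|\chi(t)|\le Be^{-\lambda t}$ with $B\le1$, then $a=I(0)\le CB^2/(2\lambda)$. Thus $B\ge(2\lambda a/C)^{1/2}$.

Now let $d_v\equiv a$. If $\limsup|\chi|<\min\{1,(a/C)^{1/2}\}$, then $\dot I$ eventually exceeds a positive constant. This is impossible for bounded $\chi$. $\square$

**Remark 2 (The condition $X_1\neq0$).** It cannot simply be dropped. If $X_0=X_1=0$ and $Y\equiv Y_0$, then $v(t)=v(0)e^{Y_0t}$ in the undisturbed model, under every input.

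**Remark 3 (Comparison with [PK]).** The closed loop of [PK, Theorem 3] is not Lyapunov stable in $\chi$. Start at rest with $x=\theta=0$ and $y=a>0$. Its angular subsystem is autonomous, and the initial state of that subsystem does not depend on $a$. The heading therefore makes the same nonzero excursion for every $a$. Under (24), the whole excursion is $O(\sqrt a)$ as $a\to0$.

**Remark 4 (Earlier ideas used).** Coordinates that combine positions with velocities, as in (5), go back to Mazenc et al. (2002) and Dong and Guo (2005). Ma (2011) and [PK] use them to expose a nonholonomic integrator or a unicycle when $Y$ is constant.

For the nonholonomic integrator, feedback with a radial and a rotational part is due to Bloch and Drakunov (1996), and polar coordinates are used by Astolfi (1998). The term $-\rho$ in $U$ follows the nonsmooth Lyapunov functions of Clarke and Rifford; see Malisoff et al. (2004), who prove ISS with respect to actuator errors, and Dolgopolik and Fradkov (2016). Rifford and Trélat (2009) study repulsive singular sets for driftless systems.

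The parts specific to this paper are the reduction (5)–(10) for general sway damping, the treatment of yaw inertia and disturbances through (23), and the tuning (29).

**Remark 5 (Not covered).** Sway forces such as $|r|r$ and $|r|v$ lie outside (1b). Input limits, parameter errors and measurement noise are not treated. The heading is a real variable, as in [PK]. The threshold $k^*$ comes from conservative inequalities. Filippov's convexification on $\Sigma$ would add spurious solutions, as Ryan's (1994) theorem requires, and (3) is not claimed for those.

## 9 Conclusions

Under Assumption 1, a static time-invariant feedback in polar coordinates makes the desired pose of an underactuated vessel globally $\mathcal K$-exponentially stable at any prescribed rate, and input-to-state stable. Constant sway damping is not needed, nor is damping of any particular sign. Under the additional hull conditions of Theorem 3, a slower tuning makes the undisturbed final approach nonoscillatory off the singular set. Whether a nonoscillatory approach can be combined with an arbitrary rate in this design is left open.

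## Appendix A. Proof of Proposition 1

*Equations.* The identity $\dot\xi_2=\varsigma$ is immediate. Differentiating $X_1\eta$ gives

$$X_1\dot\eta=X(u)r+Yv+d_v+\mu_2P_2+\mu_1X_1P_1\xi_2-X(-\mu_1x)\varsigma.$$

Substitute $r=\varsigma+\vartheta'P_2$ and $X(u)-X(-\mu_1x)=X_1\xi_1$ to obtain (6) and (7).

*Sizes.* The inverse of (5) is $\theta=\xi_2+\vartheta(y)$ and

$$(u,v)^\top=-Mp+(\xi_1,\tilde v)^\top,\qquad \tilde v=X_1\eta+(X_0-\mu_1X_1x)\xi_2,\tag{A.1}$$

where $M=\operatorname{diag}(\mu_1,\mu_2)$. In both cases $|x|\le n$, $|y|\le n+n^2$, $n\le|q|^{1/2}+|q|$ and $|\vartheta|\le|cy|$. With (5) and (A.1), these bounds give (8). Consequently,

$$\ell+n\le C\Gamma,\qquad |q|\le C\Gamma(\ell+n),\qquad |P-(u,v)^\top|\le|\theta||q|,\tag{A.2}$$

where the last bound uses $\|R(\theta)-I\|\le|\theta|$.

*Position, case (A).* Here $n=|p|$, $|\tilde v|\le C\Gamma\ell$ and $|\theta|\le\bar\vartheta+\ell$. By (A.1) and (4),

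$$p\cdot\dot p\le-2\mu n^2+(\bar\vartheta+\ell)\|M\|n^2+C\Gamma\ell n\le-\mu n^2+C\Gamma\ell n.$$

Hence $\dot S\le-4\mu S+C\Gamma\ell n^3$.

*Position, case (B).* Here $\theta=\xi_2$, $|y|\le n^2$ and $|\tilde v|\le C\ell(\ell+n)$. By (A.1) and (A.2),

$$|\dot x+\mu_1x|\le C\Gamma\ell,\qquad |\dot y+\mu_2y|\le C\Gamma\ell(\ell+n).$$

Hence $\dot S\le-4\mu S+C\Gamma(\ell n^3+\ell^2n^2)$. In both cases Young's inequality gives (9).

*Drift.* Rewrite (7) as

$$\begin{aligned}X_1D={}&(Y_0+\mu_2-cX_0)v+(Y-Y_0)v+(\mu_2-cX_0)(P_2-v)\\&+\bigl[X_0(c+\vartheta')+X_1u\vartheta'\bigr]P_2+\mu_1X_1\xi_2P_1.\end{aligned}$$

We have $|\vartheta'|\le|c|$ and $|c+\vartheta'|\le C\min\{|y|,y^2\}$. By (2) and (A.2), every term after the first is at most $C\Gamma^m|q|^2\le C\Gamma^{m+2}(\ell+n)^2$. The first term vanishes in case (A). In case (B) it is at most $C|v|\le C(\ell+n)^2$. This proves (10). $\square$

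## Appendix B. Proof of Lemma 2

*Derivative of $\rho$.* Where $s\neq0$, the identity $\dot\rho=\hat s\cdot\dot s$ is the chain rule. At almost every time at which $s=0$, both $\dot s$ and $\dot\rho$ vanish.

*Existence.* We adapt the convexity argument of Bressan et al. (1989). The rotational part of $w$ is continuous, because its norm is at most $4\rho$. Absorb it into $F$. Then (15) reads

$$\dot\chi=F(t,\chi)+\alpha(\chi)G(\chi)\hat s,\qquad \dot s=\alpha\hat s+f,$$

where $f=(\partial s/\partial\chi)F$. The function $\alpha=Kh(1-2b^3)$ is continuous, and $\alpha\ge0$ on $\Sigma$.

Divide a short interval $[0,t_*]$ into $j$ equal steps. On each step, hold $\hat s$ at a unit vector $\nu_j$ that is admissible at the start of the step. For $t_*$ small and independent of $j$, the resulting Carathéodory solutions $\chi_j$ exist and are uniformly Lipschitz. Along a subsequence, $\chi_j\to\chi$ uniformly and $\nu_j\rightharpoonup\nu$ weakly in $L^2$. The limit solves the equation with $\nu$ in place of $\hat s$. Moreover $|\nu|\le1$, and $\nu=s/|s|$ almost everywhere on $\{s\ne0\}$.

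By convexity of the norm, the increment of $|s_j|$ over each step is at least the integral of $\nu_j\cdot\dot s_j=\alpha_j+\nu_j\cdot f_j$. Summing and passing to the limit gives

$$\rho(t_*)-\rho(0)\ge\int_0^{t_*}(\alpha+\nu\cdot f)\,dt.$$

On the other hand, $\dot\rho=\nu\cdot\dot s=\alpha|\nu|^2+\nu\cdot f$ almost everywhere. Hence $\int_0^{t_*}\alpha(1-|\nu|^2)\,dt\le0$. The integrand is zero off $\Sigma$ and nonnegative on $\Sigma$, so it vanishes almost everywhere. Thus $\alpha=0$ at almost every time at which $|\nu|<1$. Replacing $\nu$ by $(1,0)$ at those times gives a solution.

*The case $\dot s=Kw$.* By (14), $\dot\rho\ge-K\rho$, so a positive $\rho$ stays positive. Off $\Sigma$ the right side of (15) is locally Lipschitz, which gives uniqueness. Near a point of $\Sigma$ with $\zeta\ne0$, $\dot\rho=\alpha>0$, which gives the second claim. At almost every time spent on $\Sigma$, $0=|\dot s|=Kh$. So $w=0$ at those times for every choice of $\phi$, which gives the third claim. $\square$
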